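# The Gaussian Wiretap Channel with a Short-Memory Helping Interferer

Claude

*Autonomous unpublished manuscript*

**Abstract.** A helping interferer can protect a confidential message by sending noise or by sending a long codeword. This paper asks how long its codewords must be. The helper is restricted to independent blocks of $k$ symbols with arbitrary distributions, while the transmitter's code is unrestricted. For almost all cross gains with $ab>1$, the resulting loss of secrecy capacity in the high-power limit is positive for every $k$ and has order $1/\sqrt k$. If one of the two powers also dominates the other, the loss is $1/(2\sqrt{\pi k})+O(k^{-3/4})$ nats. At low power, we consider $a=1$, transmit power $\bar P_1=b-1\to0$, and unconstrained helper power. There the attainable fraction of the secrecy capacity tends to zero if $k\bar P_1^2\to0$, and to one if $k\bar P_1^2\to\infty$.

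## I. Introduction

Interference improves secrecy when it hurts the eavesdropper more than the intended receiver. One way to arrange this is to draw it from a codebook that the receiver can decode and the eavesdropper cannot. The interferer then needs a long code, although it has no message.

Tang, Liu, Spasojević and Poor [1], [2] studied this setting as the *wiretap channel with a helping interferer* (WTC-HI). The model in [1] describes the helper letter by letter, whereas the coding scheme gives it codewords as long as the whole transmission. This suggests a question: **how much secrecy is lost if the helper's codewords have length $k$?** The case $k=1$ is memoryless jamming with the best possible distribution.

In this paper, we find the order of the loss at high power for almost all gains with $ab>1$. When one power dominates the other, we also find its leading constant, which does not depend on the gains. On a family of low-power channels, we show that a memoryless helper loses nearly the entire secrecy capacity. The high-power converse bounds the secrecy information density by two random variables. Their difference follows the noise energy in a block, and no choice of inputs can cancel this fluctuation.

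Earlier work includes cooperative jamming [3] and noise forwarding [4], which correspond to $k=1$ and to unbounded $k$. He and Yener [5] showed that structured jamming gives unbounded secrecy rates. Xie and Ulukus [6] found the secure degrees of freedom for almost all gains, and Chen and Geng [7] found the symmetric generalized degrees of freedom. Fritschek and Wunder [8] obtained constant gaps in certain ranges. These approximations do not detect the helper's block length, and the schemes of [6], [7] use memoryless helpers. The restrictions studied elsewhere concern the helper's randomness [9] or the length of the wiretap code itself [10]. We know of no earlier converse that depends on the helper's block length.

Our two converse bounds are pointwise counterparts of the two entropy bounds of [6]. We also use entropic self-couplings, whose variational description is due to Feydy et al. [11] and whose Gaussian extremality was proved by Zou, Chen, Özgür and Wang [12]. Aligning both nodes' jamming at the receiver is an idea from [13], and lattice smoothing was used for secrecy in [14].

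Section II gives the model. Sections III and IV contain the lower and upper bounds, which are combined in Theorem 3. Section V evaluates them and Section VI concludes. The longer proofs are in the Appendix.

## II. System Model

The receiver and the eavesdropper observe
$$Y_1=X_1+\sqrt b\,X_2+Z_1,\qquad Y_2=\sqrt a\,X_1+X_2+Z_2,$$
where $a,b>0$ and the noises are i.i.d. standard Gaussian. The transmitter maps a uniform message $W$ stochastically to $X_1^n$. The helper's signal $X_2^n$ is independent of $(W,X_1^n)$, and $E|X_i^n|^2\le n\bar P_i$. A rate is achievable if the error probability and $I(W;Y_2^n)/n$ both vanish. Rates are in nats.

Let $C$ be the secrecy capacity. Let $C_k\le C$ be the secrecy capacity when successive length-$k$ blocks of $X_2^n$ must be independent, though not necessarily identically distributed. An infinite power denotes the corresponding limit.

With $X=X_1$ and $S=X_2/\sqrt a$, the outputs are equivalent to
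$$Y=X+\lambda S+Z,\qquad T=X+S+Z_2/\sqrt a,\qquad \lambda=\sqrt{ab},$$
where $Z=Z_1$. The powers become $P=\bar P_1$ and $Q=\bar P_2/a$. Define
$$N=\max\{1,1/a\},\quad \theta=\frac P{P+Q},\quad \Pi=\frac{PQ}{P+Q},\quad R^*=\frac14\ln(\lambda^2N\Pi).$$
Unless stated otherwise, $o(1)$ refers to $\min(P,Q)\to\infty$ with $a,b,k$ fixed, uniformly in $P/Q$. One power may be infinite. We write $\phi_t$ for the $\mathcal N(0,tI_k)$ density, and set
$$c_k=(k/2)!\,(2e/k)^{k/2},\qquad \max\{2,\sqrt{\pi k}\}\le c_k\le e^{1/(6k)}\sqrt{\pi k}.$$
A ball of radius $\sqrt{kt}$ in $\mathbb R^k$ has volume $(2\pi et)^{k/2}/c_k$. If $\gamma_k$ is half a chi-square variable with $k$ degrees of freedom, then $E|\gamma_k-k/2|=k/c_k$.

A *block triple* $(V,X,S)$ has $X,S\in\mathbb R^k$ and $S$ independent of $(V,X)$. Its value over $k$ channel uses is $\Delta=I(V;Y)-I(V;T)$.

**Lemma 1.** (a) If $E|X|^2\le kP$ and $E|S|^2\le kQ$, then $C_k\ge\Delta/k$.

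(b) Let $F$ be continuous, concave and nondecreasing. Suppose that $\Delta\le kF(E|X|^2/k,E|S|^2/k)$ for all finitely supported triples with nonconstant $X$ and $S$. Then $C_k\le F(P,Q)$. If one $F$ works for all $k$, then $C\le F(P,Q)$.

*Proof.* With i.i.d. helper blocks, the channel is a memoryless wiretap channel on blocks. Part (a) is then the Csiszár–Körner theorem [15], in its standard form with an input cost.

For (b), the hypothesis extends to all triples with finite $V$ and finite second moments. Indeed, approximating $X$ and $S$ in $L^2$ makes the laws of $(V,Y)$ and $(V,T)$ converge in total variation. For a code with $J$ blocks, Csiszár's sum identity gives
$$I(W;Y^J)-I(W;T^J)=\sum_j\big[I(W;Y_j|U_j)-I(W;T_j|U_j)\big],$$
where the indices refer to blocks and $U_j=(Y^{j-1},T_{j+1}^J)$. The block $S_j$ is independent of $(W,X_j,U_j)$. Apply the hypothesis given $U_j$, followed by the inequalities of Jensen and Fano. For $C$, use a single block. ∎

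## III. Achievable Secrecy Rate

Both schemes below use the following lattice.

**Lemma 2.** For $G\sim\phi_t$, there is a lattice $\Lambda\subset\mathbb R^k$ of covolume $v=(2\pi et)^{k/2}$ such that
$$h(G\bmod\Lambda)\ge\ln v-\epsilon_k,\qquad \epsilon_k=\tfrac12\sqrt{k/\pi}+\ln2 .$$
If $A\in\Lambda$ is independent of $G$, then
$$h(A+G)\ge H(A)+\ln v-\epsilon_k. \tag{1}$$
The same holds with $A$ and $A+G$ reduced modulo a sublattice.

*Proof.* Choose $\Lambda$ with $v\sum_{y\in\Lambda\setminus0}\phi_{2t}(y)\le1$. For $k\ge2$, the left side has mean one over lattices of covolume $v$, by Siegel's theorem [16]. For $k=1$, it is a lower Riemann sum of $\phi_{2t}$. Separating the term $y=0$ and using Jensen's inequality,
$$\ln v-h(G\bmod\Lambda)=E\ln\Big(v\sum_y\phi_t(G+y)\Big)\le E(k/2-\gamma_k)^++\ln2\le\epsilon_k.$$
Given $G\bmod\Lambda$, the lattice part of $A+G$ has entropy at least $H(A)$. This gives (1). ∎

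### A. Achievable Secrecy Rate at High Power

Write $\|x\|_{\mathbb Z}$ for the distance to the nearest integer. Call $\lambda>1$ *regular* if, for each $\epsilon>0$ and all large integers $j$,
$$\|j\lambda\|_{\mathbb Z}\ge j^{-1-\epsilon},\qquad \max\{\|j\lambda\|_{\mathbb Z},\|j/\lambda\|_{\mathbb Z}\}\ge j^{-2/3}. \tag{2}$$

**Theorem 1.** Almost every $\lambda>1$ is regular. For regular $\lambda$ and every $k\ge1$,
$$C_k\ge R^*-\frac{1+\sqrt{2\theta(1-\theta)}}{2\sqrt{\pi k}}-\frac{\ln(144k)}k-o(1).$$

*Proof.* We give the scheme here and analyze it in Appendix A. Take $\Lambda$ from Lemma 2 with $t=N$. Let $p/q$ be the first continued-fraction convergent of $\lambda$ with $q\ge\Pi^{1/4}\ln\Pi$, and choose integers with $pq'-qp'=1$. Put
$$L=\big\lceil(pq)^{k/2}(N/\Pi)^{k/4}\big\rceil.$$
A vector $g\in\Lambda$ will be fixed later.

Independently draw $J_1,J_2$ uniformly from $\{0,\dots,L-1\}$, and $\tilde X,\tilde S$ uniformly from the centered balls of radii $\sqrt{kP},\sqrt{kQ}$.

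- The helper sends the point $S$ of $q\Lambda+q'J_2g$ nearest to $\tilde S$.
- The transmitter rounds $\tilde X$ to the nearest $X_0\in\Lambda$ and sends $X=X_0+X_{\rm f}$. Here $X_{\rm f}=0$ if $a\ge1$. If $a<1$, it is independent and uniform on the Voronoi cell of $\Lambda$.

We apply Lemma 1(a) with $V=(V_0,X_{\rm f})$, where $V_0=(X_0-p'J_1g)\bmod p\Lambda$. ∎

**Remark 1.** The indices $J_1,J_2$ merge into their sum at the receiver but stay separate at the eavesdropper. By the theorems of Roth and Schmidt [17], every algebraic $\lambda>1$ of degree at least three is regular.

### B. Power Control

For $b>1$, the power policy of [1] singles out the transmit power $b-1$, at which the receiver can just decode the helper.

**Proposition 1.** If $b>1$, $\bar P_1=b-1$ and $\bar P_2=\infty$, then $C=\frac12\ln b$ and $C_k\ge C-2/\sqrt k$.

*Proof.* The capacity without secrecy is $\frac12\ln b$, which bounds $C$. Take $\Lambda$ from Lemma 2 with $t=1$. Let $V=X_1\sim\phi_{b-1}$, and obtain $X_2$ by rounding a $\phi_u$ vector to $\Lambda$. Reducing $Y_1$ modulo $\sqrt b\,\Lambda$ gives $I(V;Y_1)\ge\frac k2\ln b-\epsilon_k$.

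Since $H(X_2)\ge\frac k2\ln(2\pi eu)-\ln v$, (1) gives $h(Y_2|V)\ge\frac k2\ln(2\pi eu)-\epsilon_k$. The Gaussian bound on $h(Y_2)$ then gives $\limsup_{u\to\infty}I(V;Y_2)\le\epsilon_k$. Finally, $2\epsilon_k/k\le2/\sqrt k$, and letting $k\to\infty$ identifies $C$. ∎

## IV. Sato-Type Upper Bound

### A. Upper Bounds

The Sato-type bound of [1] chooses the joint law of the two receiver noises. Since the helper has no message, one may also choose the joint law of the interference at the two receivers. We do this for coarse versions of the outputs. At the scale of the noise, we compare information densities.

For $\lambda>1$, put $\kappa=1-1/(\lambda^2N)$ and
$$d_k=\max\Big\{\frac1{2\sqrt{\pi k}}-\frac{1.1}{\sqrt\kappa\,k^{3/4}}-\frac2k,\ \ \frac\kappa{140k}\Big\}.$$

**Theorem 2.** For all gains with $ab>1$ and every $k\ge1$,
$$C\le R^*+o(1),\qquad C_k\le R^*-d_k+o(1).$$

**Proposition 2.** If $a=1$ and $b>1$, then $C_k\le3(b-1)k^{1/4}\sqrt{\bar P_1}$ for all powers.

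The proofs are in Appendices B–D.

### B. Power-Unconstrained Secrecy Capacity

**Theorem 3.** (i) Let $ab>1$ with $\sqrt{ab}$ regular. For every $k\ge1$,
$$d_k-o(1)\le C-C_k\le\frac{1+\sqrt{2\theta(1-\theta)}}{2\sqrt{\pi k}}+\frac{\ln(144k)}k+o(1). \tag{3}$$
Suppose in addition that the powers grow with $\bar P_1/\bar P_2\to0$ or $\infty$, which includes the case in which one is unconstrained. Then every limit point of $C-C_k$ equals
$$\frac1{2\sqrt{\pi k}}+O(k^{-3/4}),$$
with an implied constant depending only on $a,b$.

(ii) Let $a=1$, $\bar P_1=b-1\downarrow0$ and $\bar P_2=\infty$. Then $C_k/C\to0$ if $k\bar P_1^2\to0$, and $C_k/C\to1$ if $k\bar P_1^2\to\infty$.

*Proof.* Since $C\ge C_j$ for every $j$, Theorems 1 and 2 give $C=R^*+o(1)$, and then (3). Under the additional assumption, $\theta(1-\theta)\to0$. Part (ii) follows from Propositions 1 and 2, because $C\sim\bar P_1/2$. ∎

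**Remark 2.** The leading loss is $\sqrt{\mathsf V/(2\pi k)}$, where $\mathsf V=1/2$ is the dispersion of infinite constellations [18]. The extra term in the upper bound of (3) comes from the inner product of the two inputs, as in the Gaussian multiple-access channel [19].

## V. Numerical Examples

Take $a=b=10^{1/3}$, for which $\lambda$ is regular, with $\bar P_2=\infty$ and $\bar P_1\to\infty$. The table evaluates the bounds (3) on $\sqrt k\,(C-C_k)$. Both tend to $1/(2\sqrt\pi)\approx0.282$.

| $k$ | Lower bound | Upper bound |
|---|---|---|
| $10^4$ | 0.137 | 0.424 |
| $10^6$ | 0.240 | 0.301 |
| $10^8$ | 0.269 | 0.285 |

A memoryless helper loses at least $0.0056$ nats on this channel. The lower-order constants have not been optimized, and the bounds are far apart for small $k$.

For a low-power example, take $a=1$, $\bar P_1=b-1=10^{-4}$ and $\bar P_2=\infty$. No memoryless helper attains 7% of the secrecy capacity, whereas the coded helper of [1] attains all of it.

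## VI. Conclusions

We have measured the value of the helper's codebook in two regimes. At high power, for almost all gains with $ab>1$, coming within $\epsilon$ of the secrecy capacity takes helper blocks of length $\Theta(\epsilon^{-2})$. The length is asymptotically $1/(4\pi\epsilon^2)$ when one power dominates. On the low-power channels of Theorem 3(ii), the threshold length has order $\bar P_1^{-2}$.

For comparable powers, our leading constants differ by a factor of at most $1+1/\sqrt2$. That constant, the exact loss for $k=1$, and the high-power loss for $ab<1$ remain undetermined.

## Appendix

### A. Proof of Theorem 1

*Regularity.* The first condition in (2) holds almost everywhere by the Borel–Cantelli lemma. For the second, restrict $\lambda$ to a compact interval. If integers $u,w$ are within $j^{-2/3}$ of $j\lambda$ and $j/\lambda$, then $|uw-j^2|=O(j^{1/3})$. The divisor bound leaves $O(j^{1/3+\epsilon})$ values of $u$. Each confines $\lambda$ to an interval of length $2j^{-5/3}$, so Borel–Cantelli applies again.

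*Parameters.* Lowering the larger of $P,Q$ to $A$ times the smaller changes $\ln\Pi$ and $\theta(1-\theta)$ by at most $1/A$. We may therefore assume that $P/Q$ and $Q/P$ are bounded. By (2), consecutive convergent denominators satisfy $q_{i+1}\le q_i^{1+o(1)}$. Hence
$$q=\Pi^{1/4+o(1)},\quad \sqrt\Pi=o(q^2),\quad L\to\infty,\quad L=q^{o(1)}.$$
Rounding errors are $o(\sqrt\Pi)$. The uniform laws on the balls use a fraction $k/(k+2)$ of the allowed powers, so the power constraints eventually hold.

Fix a basis of $\Lambda$, and draw the coordinates of $g$ independently and uniformly from $\{1,\dots,\lceil q^{19/20}\rceil\}$. All entropies below are for fixed $g$.

*The receiver.* Since $pq'=1+qp'$, we have $\lambda S\equiv p'J_2g+D\pmod{p\Lambda}$, where
$$D=(\lambda-p/q)S+J_2g/q=o(1)$$
uniformly. Thus
$$\bar Y:=\big(Y-p'(J_1+J_2)g\big)\bmod p\Lambda=(V_0+X_{\rm f}+Z+D)\bmod p\Lambda,$$
and $h(\bar Y|V)\le\frac k2\ln(2\pi e)+o(1)$.

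Each value of $X_0\bmod p\Lambda$ has probability $(1+o(1))p^{-k}$. Condition on $(S,J_1,J_2)$, and use (1) if $a\ge1$ or the uniformity of $X_{\rm f}$ if $a<1$. This gives
$$h(\bar Y)\ge k\ln p+\ln v-\epsilon_k1_{\{a\ge1\}}-o(1).$$
Revealing $J_1+J_2$ increases mutual information by at most $\ln(2L)$. Substituting $v$ and $L$,
$$I(V;Y)\ge kR^*-\ln2-\epsilon_k1_{\{a\ge1\}}-o(1). \tag{4}$$

*The eavesdropper.* Put $T_0=X_0+S$ and $\Omega=(X_0,S,J_1,J_2)$. Let $\Xi$ count the other support points of $\Omega$ that give the same $(V_0,T_0)$. Then
$$I(V_0;T_0)\le k\ln p+H(T_0)-H(\Omega)+E\ln(1+\Xi).$$
Set $H_*=\frac k2\ln(2\pi e(P+Q))-\ln v$. Bounding each atom of $\Omega$ by the volumes of its rounding cells gives
$$H(\Omega)\ge2\ln L+\ln\frac{(2\pi e)^k(PQ)^{k/2}}{c_k^2q^kv^2}\ge H_*+k\ln p-2\ln c_k.$$
Also $I(V;T)\le I(X_{\rm f};T)+I(V_0;T_0)$. If $a\ge1$, the first term is zero, and adding a uniform dither to $T_0$ shows that $H(T_0)\le H_*$. If $a<1$, (1) gives $I(X_{\rm f};T)\le H_*-H(T_0)+\epsilon_k$. In both cases,
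$$I(V;T)\le2\ln c_k+\epsilon_k1_{\{a<1\}}+E\ln(1+\Xi). \tag{5}$$

*Collisions.* For $\mathbf n=(n_1,n_2)$, define $c(\mathbf n)$ modulo $pq$ by
$$c(\mathbf n)\equiv-p'n_1\pmod p,\qquad c(\mathbf n)\equiv q'n_2\pmod q.$$
A colliding point has the form $(X_0-d,S+d,J_1+n_1,J_2+n_2)$, with $|n_i|<L$ and $d\in c(\mathbf n)g+pq\Lambda$. Since $|d|=O(\sqrt\Pi)=o(pq)$, each $\mathbf n\ne0$ gives at most one collision, and $\mathbf n=0$ gives none.

Put $\zeta=\frac k2-\frac{|\tilde X+\tilde S|^2}{2(P+Q)}$. The identity
$$\frac{|x|^2}P+\frac{|s|^2}Q=\frac{|x+s|^2}{P+Q}+\frac{|s-(1-\theta)(x+s)|^2}\Pi$$
places $d$ in a ball $\mathcal B$ of squared radius $\Pi(k+2\zeta+o(1))$ that depends only on $(\tilde X,\tilde S)$. Its volume is at most $(2\pi e\Pi)^{k/2}(e^\zeta+o(1))/c_k$.

We claim that, for large $q$ and $0<|\mathbf n|_\infty\le q^{1/10}$, the least absolute residue $j$ of $c(\mathbf n)$ satisfies $|j|>q^{11/10}$. Indeed, $pj\equiv n_2\pmod q$ and $qj\equiv n_1\pmod p$, so $j\ne0$. If $|j|\le q^{11/10}$, then $\|j\lambda\|_{\mathbb Z}$ and $\|j/\lambda\|_{\mathbb Z}$ are both $O(q^{-9/10})$. By (2), their maximum is at least a constant times $q^{-11/15}$, a contradiction.

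The Erdős–Turán inequality bounds the discrepancy of the first $M$ multiples of $\omega$ modulo one by
$$O\Big(\frac1H+\sum_{l\le H}\frac1{lM\|l\omega\|_{\mathbb Z}}\Big).$$
Take $H=q^{1/20}$, and apply the claim to $l\mathbf n$, using $lc(\mathbf n)\equiv c(l\mathbf n)$. Each coordinate of $c(\mathbf n)g/(pq)$ then has discrepancy $O(q^{-1/20}\ln q)$, uniformly over $0<|\mathbf n|_\infty<L$.

Consequently, each cell of $\mathbb R^k/pq\Lambda$ with relative side $q^{-1/40}$ contains $c(\mathbf n)g$ with probability $1+o(1)$ times its relative volume. These cells have diameter $o(\sqrt\Pi)$. Covering $\mathcal B$ by them, we obtain
$$E_g[\Xi\mid\tilde X,\tilde S]\le\frac{4L^2\operatorname{vol}\mathcal B}{(pq)^kv}+o(1)\le2e^\zeta+o(1).$$
By Jensen's inequality, some $g$ satisfies $E\ln(1+\Xi)\le\ln3+E\zeta^++o(1)$.

Finally, $\zeta+\langle\tilde X,\tilde S\rangle/(P+Q)$ is nonnegative and has mean below one. A uniform unit vector $u$ has $Eu_1^+=1/(\sqrt{2\pi}\,E|Z|)$, and $E|Z|\ge k/\sqrt{k+1}$. The mean norm in a ball is $k/(k+1)$ times its radius. Therefore
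$$E\zeta^+\le1+\sqrt{k\theta(1-\theta)/(2\pi)}.$$
Subtract (5) from (4), and use $12e\,c_k^2\le144k$. ∎

### B. A Bound for Coarse Outputs

In Appendices B and C, $\lambda>1$ and $(V,X,S)$ is a finitely supported triple. We center $X$ and $S$, and let $P,Q>0$ be their variances per coordinate. This suffices for Lemma 1(b), because $\Pi$ is increasing in $P$ and $Q$. For an independent $Z_\sigma\sim\phi_{\sigma^2}$, put
$$Y_\sigma=X+\lambda S+Z_\sigma,\qquad T_\sigma=X+S+Z_\sigma.$$

**Lemma 3.** With $\Pi_\sigma=\Pi+\frac{\lambda^2+1}{\lambda^2-1}\sigma^2$,
$$I(V;Y_\sigma)-I(V;T_\sigma)+h(\lambda S+Z_\sigma)-I(S;T_\sigma)\le\tfrac k2\ln(2\pi e\lambda^2\Pi_\sigma). \tag{6}$$

*Proof.* Let $m>\lambda^2\Pi$ solve $(m-\lambda^2\Pi)(m-\Pi)=(1+\lambda^2)\sigma^2m$, and put $\rho=\lambda\Pi/m\in(0,1)$. Then
$$m\le\lambda^2\Pi_\sigma,\qquad m(1+\rho^2)=(1+\lambda^2)(\Pi+\sigma^2).$$

*Self-couplings.* Define the Mehler kernel and its energy by
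$$K(x,y)=(1-\rho^2)^{-k/2}\exp\frac{2\rho\langle x,y\rangle-\rho^2(|x|^2+|y|^2)}{2(1-\rho^2)},\qquad \mathcal E(\nu)=\iint K\,d\nu\,d\nu.$$
If $A$ and $A'$ both have law $\alpha$, the Donsker–Varadhan inequality gives, for every probability measure $\nu$,
$$E\ln K(A,A')-I(A;A')\le\Psi(\alpha,\nu):=2D(\alpha\|\nu)+\ln\mathcal E(\nu). \tag{7}$$
For finitely supported $\alpha$, minimize $\Psi$ over $\nu$ on the same support. The minimizer is interior. Its stationarity equations say that $K(x,y)\nu(x)\nu(y)/\mathcal E(\nu)$ has both marginals equal to $\alpha$. This coupling attains equality in (7).

Apply this to the laws $\alpha_1$ of $X/\sqrt P$ and $\alpha_2$ of $S/\sqrt Q$, with minimizers $\nu_1,\nu_2$. Generate $X'$ from $X$ and $S'$ from $S$ by the resulting couplings, independently. Let $r_1,r_2$ be their correlation coefficients. With fresh independent noises $Z',Z''\sim\phi_{\sigma^2}$, put
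$$T'=X+S'+Z',\qquad T''=X'+S+Z''.$$

Let $\alpha$ and $\nu$ be the images of $\alpha_1\otimes\alpha_2\otimes\phi_1$ and $\nu_1\otimes\nu_2\otimes\phi_1$ under
$$(x,y,z)\mapsto\frac{\sqrt P\,x+\sqrt Q\,y+\sigma z}{\sqrt{P+Q+\sigma^2}}.$$
By the semigroup property of the Mehler kernel, $\ln\mathcal E(\nu)$ is the order-two Rényi divergence from $\phi_1$ of the law of $\sqrt\rho\,A+\sqrt{1-\rho}\,G$, where $(A,G)\sim\nu\otimes\phi_1$. This smoothing commutes with the map above, which sends $\phi_1^{\otimes3}$ to $\phi_1$. Additivity and data processing for both divergences give
$$\Psi(\alpha,\nu)\le\Psi(\alpha_1,\nu_1)+\Psi(\alpha_2,\nu_2).$$
Applying (7) to the normalized pair $(T',T'')$ now yields
$$\frac{I(X;X')+I(S;S')-I(T';T'')}k\le-\frac12\ln(1-\rho^2)+\frac{\rho(r-\rho)}{1-\rho^2}, \tag{8}$$
where $r=r_1+r_2-(Pr_1+Qr_2)/(P+Q+\sigma^2)$.

*The Sato step.* The pairs $(V,T')$ and $(S,T'')$ have the laws of $(V,T_\sigma)$ and $(S,T_\sigma)$. We have
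$$I(V;Y_\sigma)-I(V;T')\le I(X;Y_\sigma|T')\le h(Y_\sigma|T')-h(\lambda S+Z_\sigma)+I(S;S'),$$
$$h(Y_\sigma|T')=h(Y_\sigma|T',T'')+I(Y_\sigma,T';T'')-I(T';T''),$$
$$I(Y_\sigma,T';T'')\le I(X,S;T'')\le I(S;T'')+I(X;X').$$
Thus the left side of (6) is at most $h(Y_\sigma|T',T'')$ plus $k$ times the right side of (8).

Put $\bar r=(1-\theta)r_1+\theta r_2$, so that $\bar r\ge r-\sigma^2/(P+Q)$. The variance per coordinate of $Y_\sigma-\theta T'-(1-\theta)\lambda T''$ is
$$\begin{aligned}&\Pi(1+\lambda^2-2\lambda\bar r)+\sigma^2\big(1+\theta^2+\lambda^2(1-\theta)^2\big)\\&\quad\le\Pi(1+\lambda^2-2\lambda r)+\sigma^2\big(1+(\theta+\lambda(1-\theta))^2\big)\le m(1+\rho^2-2\rho r).\end{aligned}$$
The Gaussian entropy bound and $\ln(1+x)\le x$ give
$$\frac{h(Y_\sigma|T',T'')}k\le\frac12\ln\big(2\pi em(1-\rho^2)\big)-\frac{\rho(r-\rho)}{1-\rho^2}.$$
Adding (8) proves (6). ∎

### C. Proof of Theorem 2

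We write $f(\cdot)$ and $f(\cdot|\cdot)$ for the density or mass function of the indicated variables. If $A=D+G$, with $G\sim\phi_t$ independent of a finitely supported pair $(U,D)$, then
$$\nabla\ln f(A)=-\frac{E[G|A]}t,\qquad \nabla\ln f(U|A)=\frac{E[G|A]-E[G|U,A]}t. \tag{9}$$
Both gradients have $L^2$ norm at most $\sqrt{k/t}$.

*Noises.* Raising the eavesdropper's noise variance to $N$ can only increase $\Delta$, so take $T=X+S+Z_N$. Fix $\sigma^2>N$. Form $Z_N$ from $Z$, and then $Z_\sigma$ from $Z_N$, by adding independent Gaussian increments. Introduce also a jointly Gaussian $Z_*\sim\phi_{1/\lambda^2}$ that is independent of $Z_N-Z_*$. Choose $Z,Z_*,Z_\sigma$ to be conditionally independent given $Z_N$.

Define
$$\imath=\ln\frac{f(V|Y)}{f(V|T)},$$
$$u_1=\ln\frac{\phi_1(Z)}{\phi_N(Z_N)}+\ln\frac{f(S|S+Z_*)}{f(S|T_\sigma)},\qquad u_2=\ln\frac{f(V|Y_\sigma)}{f(V|T_\sigma)}+\ln\frac{f(\lambda S+Z)}{f(\lambda S+Z_\sigma)}.$$
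Then $E\imath=\Delta$. Put $\delta=\frac12E(u_1+u_2)-\Delta$. Since $I(S;S+Z_*)=h(\lambda S+Z)-h(Z)$, Lemma 3 gives
$$\Delta\le\tfrac k4\ln(\lambda^2N\Pi_\sigma)-\delta. \tag{10}$$
It remains to bound $\delta$ from below.

*Step 1: $Ee^{\imath-u_1}=1$.* Given $(V,X,S,Z_N)$, the three factors of $e^{\imath-u_1}$ that remain random are independent.

- The factor $f(V|Y)\phi_N(Z_N)/\phi_1(Z)$ has conditional mean $E_Gf_{V|Y}(V\,|\,T+(\lambda-1)S-G)$, where $G\sim\mathcal N(0,(N-1)I)$. This is a mass function $q_1(V|T,S)$.
- The factor $f(S|T_\sigma)$ has a conditional mean that is a mass function $q_2(S|T)$.
- By Bayes' rule and the Markov chain $S\to S+Z_*\to S+Z_N$, the factor $1/f(S|S+Z_*)$ has conditional mean $1/f(S|S+Z_N)=1/f(S|V,X,T)$.

Therefore
$$Ee^{\imath-u_1}=E\frac{q_1(V|T,S)\,q_2(S|T)}{f(V|T)\,f(S|V,X,T)}=E\sum_{w,s}q_1(w|T,s)q_2(s|T)=1.$$
The same calculation holds with $Z_N$ in place of $Z_*$ in $u_1$. Jensen's inequality applied to that version gives
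$$Eu_1-\Delta\ge I(S;S+Z_*)-I(S;S+Z_N). \tag{11}$$

*Step 2: $Ee^{(\imath-u_2)/2}\le1$.* Write $e^{\imath-u_2}=A_1A_2$, where
$$A_1=\frac{f(V|Y)\,f(\lambda S+Z_\sigma)}{f(V|Y_\sigma)\,f(\lambda S+Z)},\qquad A_2=\frac{f(V|T_\sigma)}{f(V|T)}.$$
The Markov chain $V\to T\to T_\sigma$ gives $EA_2=1$. The joint density of $(V,X,Y,Y_\sigma)$ at $(w,x,y,y')$ is $f(w,x)f_{\lambda S+Z}(y-x)\phi_{\sigma^2-1}(y'-y)$. Summing first over $x$ gives
$$EA_1=\iint f_{Y_\sigma}(y')\,\phi_{\sigma^2-1}(y'-y)\sum_wf_{V|Y}(w|y)\,dy\,dy'=1.$$
The claim follows by Cauchy–Schwarz. In particular, $Eu_2\ge\Delta$.

*Step 3: a discrepancy between $u_1$ and $u_2$ costs rate.* Steps 1 and 2 imply
$$E\Big[e^{\imath/2-(u_1+u_2)/4}\cosh\frac{u_1-u_2}4\Big]\le1.$$
By Jensen's inequality,
$$\delta\ge E\psi(u_1-u_2),\qquad \psi(x)=2\ln\cosh(x/4). \tag{12}$$

*Step 4: the discrepancy follows the noise energy.* Let $M$ be the minimum mean-square error (MMSE) of $\lambda S$ given $\lambda S+Z$. The derivative of mutual information in SNR is half the MMSE [20], and the MMSE decreases with SNR. Hence the right side of (11) is at least
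$$\tfrac12(\lambda^2-1/N)M/\lambda^2=\kappa M/2.$$
The left side is at most $2\delta$, because $Eu_2\ge\Delta$. Thus $M\le4\delta/\kappa$.

By Bayes' rule,
$$u_1-u_2=\frac{|Z_N|^2}{2N}+\ln f(S|\lambda S+Z)+\ln f(S|S+Z_*)+\eta,$$
where, up to a function of $S$,
$$\eta=\ln f(V|T_\sigma)-\ln f(V|Y_\sigma)-\ln f(S|T_\sigma)+\ln f(\lambda S+Z_\sigma).$$
Condition on $\mathcal F=(V,X,S,Z_\sigma-Z_N)$, which is independent of $(Z,Z_*,Z_N)$. We use (9) and the Gaussian Poincaré inequality, $\operatorname{Var}F(G)\le tE|\nabla F(G)|^2$ for $G\sim\phi_t$. Each of the two middle terms of $u_1-u_2$ then has expected conditional variance at most $M$. That of $\eta$ is at most $\tau^2$, where $\tau=4\sqrt{kN}/\sigma$. Hence
$$u_1-u_2=\gamma_k-c(\mathcal F)+\xi,\qquad \|\xi\|_2\le4\sqrt{\delta/\kappa}+\tau, \tag{13}$$
for some function $c$, with $\gamma_k=|Z_N|^2/(2N)$ independent of $\mathcal F$.

Let $\mu_k=\min_cE\psi(\gamma_k-c)$. The function $\psi$ is $\frac12$-Lipschitz. Since $\psi\ge0$ and $\psi''\le\frac18$, the function $\sqrt\psi$ is $\frac14$-Lipschitz. Thus (12) and (13) give
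$$\delta\ge\mu_k-2\sqrt{\delta/\kappa}-\tau/2,\qquad \sqrt\delta\ge\sqrt{\mu_k}-\sqrt{\delta/\kappa}-\tau/4.$$
It follows that, for every triple,
$$\delta\ge\max\Big\{\mu_k-2\sqrt{\mu_k/\kappa}-\frac\tau2,\ \ \frac\kappa4\big[(\sqrt{\mu_k}-\tau/4)^+\big]^2\Big\}. \tag{14}$$

*Step 5: constants.* We have $|x|/2-2\ln2\le\psi(x)\le|x|/2$. The median of $\gamma_k$ is within $1/3$ of its mean [21]. Together with $E|\gamma_k-k/2|=k/c_k$, this gives
$$\tfrac12\sqrt{k/\pi}-2\le\mu_k\le\tfrac12\sqrt{k/\pi}.$$

Conditioning on $k-1$ coordinates shows that $\mu_k\ge\mu_1$. Also $x^2/16-x^4/1536\le\psi(x)\le x^2/16$, so
$$E\psi(\gamma_1-\tfrac12+d)\ge\frac{\frac12+d^2}{16}-\frac{\frac{15}4+4d+3d^2+d^4}{1536}.$$
The right side exceeds $1/35$ on $|d|\le\frac12$, and exceeds $1/32$ at both endpoints. The left side is convex and is at most $1/32$ at $d=0$. Its minimum therefore lies in this interval, and $\mu_1\ge1/35$.

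The function $\ln\Pi_\sigma$ is concave and nondecreasing in $(P,Q)$. Apply Lemma 1(b) to (10) and (14), let the powers grow, and then let $\sigma\to\infty$. Since $\sqrt2\,\pi^{-1/4}<1.1$, we obtain $C_k\le R^*-d_k+o(1)$. Using only $\delta\ge0$ in (10) gives a bound valid for all $k$, so $C\le R^*+o(1)$. ∎

### D. Proof of Proposition 2

The proof limits how fast the MMSE can change in dimension $k$, a question studied in [22]. Take a finitely supported triple with $E|X|^2=kP$. Let $B_t$ be an independent standard Brownian motion in $\mathbb R^k$, and put
$$A_t=X+\lambda S+B_t,\qquad i(t)=I(X;A_t)=h(A_t)-h(\lambda S+B_t).$$
Since $a=1$, we have $\lambda^2=b$, and
$$\Delta=\big[I(V;A_1)-I(V;A_b)\big]+\big[I(V;X/\lambda+S+Z)-I(V;X+S+Z)\big]. \tag{15}$$

The derivative of $I(V;uX+S+Z)$ in $u$ is $E\langle X,\nabla\ln f(V|uX+S+Z)\rangle$. By (9), its absolute value is at most $k\sqrt P$. The second bracket of (15) is therefore at most $(b-1)k\sqrt P/2$. The first equals $I(V;A_1|A_b)$, which is at most $i(1)-i(b)$.

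Let $\hat B_t=E[B_t|\lambda S+B_t]$ and $e(t)=E|B_t-\hat B_t|^2$. By de Bruijn's identity,
$$\frac d{dt}h(\lambda S+B_t)=\frac{kt-e(t)}{2t^2}.$$
Since the estimator is optimal, we may hold it fixed when differentiating $e$. Differentiating the noise density, and applying Cauchy–Schwarz with $\|\hat B_t\|_4\le\|B_t\|_4$, gives
$$e'(t)=E\Big[|B_t-\hat B_t|^2\,\frac{|B_t|^2/t-k}{2t}\Big]\le2\sqrt2\,k\sqrt{k+2}\le5k^{3/2}.$$
As $h(A_t)$ is concave in $t$, we get $i''(t)\le3k^{3/2}$ for $t\ge1$. On this range, $i'\le0$ and $0\le i\le kP/2$. Thus, for all $w\ge0$,
$$0\le i(t+w)\le kP/2+w\,i'(t)+\tfrac32k^{3/2}w^2.$$
Minimizing over $w$ gives $|i'(t)|\le\sqrt{3P}\,k^{5/4}$. Hence $\Delta\le3(b-1)k^{5/4}\sqrt P$, and Lemma 1(b) completes the proof. ∎

## References

[1] X. Tang, R. Liu, P. Spasojević and H. V. Poor, "The Gaussian wiretap channel with a helping interferer," arXiv:0805.0108.

[2] X. Tang, R. Liu, P. Spasojević and H. V. Poor, "Interference assisted secret communication," arXiv:0908.2397.

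[3] E. Tekin and A. Yener, "The general Gaussian multiple-access and two-way wiretap channels: Achievable rates and cooperative jamming," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[4] L. Lai and H. El Gamal, "The relay-eavesdropper channel: Cooperation for secrecy," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[5] X. He and A. Yener, "Providing secrecy with structured codes: Tools and applications to two-user Gaussian channels," arXiv:0907.5388.

[6] J. Xie and S. Ulukus, "Secure degrees of freedom of one-hop wireless networks," arXiv:1209.5370.

[7] J. Chen and C. Geng, "Optimal secure GDoF of symmetric Gaussian wiretap channel with a helper," arXiv:1812.10457.

[8] R. Fritschek and G. Wunder, "On the Gaussian multiple access wiretap channel and the Gaussian wiretap channel with a helper: Achievable schemes and upper bounds," arXiv:1712.04274.

[9] M. R. Bloch and J. Kliewer, "On secure communication with constrained randomization," arXiv:1202.5529.

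[10] W. Yang, R. F. Schaefer and H. V. Poor, "Wiretap channels: Nonasymptotic fundamental limits," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[11] J. Feydy, T. Séjourné, F.-X. Vialard, S. Amari, A. Trouvé and G. Peyré, "Interpolating between optimal transport and MMD using Sinkhorn divergences," arXiv:1810.08278.

[12] J. Zou, J. Chen, A. Özgür and J. Wang, "A self-coupling Gaussian extremal inequality for information-constrained optimal transport with applications to rate-distortion-perception," arXiv:2610.25041.

[13] J. Xie and S. Ulukus, "Secure degrees of freedom of the Gaussian wiretap channel with helpers and no eavesdropper CSI: Blind cooperative jamming," arXiv:1302.6570.

[14] C. Ling, L. Luzzi, J.-C. Belfiore and D. Stehlé, "Semantically secure lattice codes for the Gaussian wiretap channel," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[15] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, vol. 24, 1978.

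[16] C. L. Siegel, "A mean value theorem in geometry of numbers," *Ann. of Math.*, vol. 46, 1945.

[17] W. M. Schmidt, *Diophantine Approximation*, Lecture Notes in Mathematics 785, Springer, 1980.

[18] A. Ingber, R. Zamir and M. Feder, "Finite-dimensional infinite constellations," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[19] E. MolavianJazi and J. N. Laneman, "A second-order achievable rate region for Gaussian multi-access channels via a central limit theorem for functions," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[20] D. Guo, S. Shamai and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[21] J. Chen and H. Rubin, "Bounds for the difference between median and mean of gamma and Poisson distributions," *Statist. Probab. Lett.*, vol. 4, 1986.

[22] A. Dytso, R. Bustin, D. Tuninetti, N. Devroye, H. V. Poor and S. Shamai, "On the minimum mean $p$th error in Gaussian noise channels and its applications," *IEEE Trans. Inf. Theory*, vol. 64, 2018.
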